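# Optimal Smoothing of Low-Rank Conditional Probability Matrices Across Frequency Profiles

Claude

*Autonomous unpublished manuscript*

## Abstract

Word frequencies are very uneven, so the parameter count of a low-rank bigram model can greatly overstate how hard it is to learn. We determine, up to absolute constants, the minimax KL-risk of a $k\times k$ conditional probability matrix of rank $m\ge2$ whose context and word marginals are at least as concentrated as two given distributions. These distributions are arbitrary, except that the second gives no word more than half of its mass. The answer is an explicit effective dimension divided by the sample size $n$, also when $n$ is far below $km$. One estimator attains it without knowing the rank or the marginals. It satisfies an oracle inequality with leading constant one when the truth is not low-rank, and a leave-one-out bound on every fixed corpus. As an application we obtain the minimax rate under Zipf's law.

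## 1 Introduction

A bigram model assigns a probability $P_{ij}$ to word $j$ in context $i$. With $k$ words there are $k^2$ such numbers, and most pairs never occur in the data. Two features of language make the task feasible. Contexts behave alike, which is modeled by giving $P$ a small rank $m$. In addition, a few contexts and words account for most of any text.

Falahatgar, Ohannessian and Orlitsky [8] quantified the first feature. Their main theorem states that a penalized likelihood maximizer has expected KL-risk at most
$$3100\,\frac{km}{n}\log^2(2n+k),$$
provided that $P$ has non-negative rank $m$ and all its entries exceed $\frac{km}{n}\log(2n+k)$. They also give a lower bound of order $km/n$.

Since rows sum to one, the condition on the entries forces $n>k^2m$. Even a bound of $km/n$ with no condition would say little about the corpora in their experiments, where $km/n$ is above ten. The worst case ignores the second feature. What is the right rate when both are present?

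We answer with an effective dimension $\Lambda_m$, computed from the sorted marginals. We prove:

- An estimator with no tuning parameter has risk within $O(\Lambda_m/n)$ of the best rank-$m$ matrix, for every $P$ and all $m$ at once. The same holds for its leave-one-out loss on any corpus.
- The rate $\Lambda_m/n$ is minimax optimal for each frequency profile separately, with no logarithmic gap.
- Under Zipf's law with exponent $s>1$, the rate depends on $k$ only through a logarithm. The rank stops mattering at $m\asymp n^{1/(s+1)}$.

In the worst case our remainder is at most $384\,km/n$, so the bound of [8] is improved in its own setting too. Like that bound, ours is statistical: the estimator is not computationally efficient.

After reviewing earlier work in Section 2, we define $\Lambda_m$ in Section 3 and state the results in Section 4. The estimator is in Section 5, the proofs in Section 6, and two worked profiles in Section 7.

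## 2 Related Work

The progressive mixtures of Yang and Barron [18], and their conditional version [4], give KL rates for parametric classes up to logarithmic factors. Compton et al. [7] remove the logarithm for mixtures of a known dictionary, which is a convex class. Zhu et al. [20] bound the KL-risk of low-rank Markov chains under conditions on the entries. For $\ell_1$-risk, the line of work begun in [12] has reached the worst-case rate up to logarithmic factors, with efficient algorithms [13, 6].

Adaptation to frequencies is well understood for a single distribution. There the expected number of distinct symbols replaces $k$, as shown for absolute discounting in [9] and refined by Mourtada [16]. The first term of our effective dimension is of this kind. Louati [15] transfers such bounds to conditional distributions through the number of distinct *pairs*. Those bounds exploit sparsity rather than rank, and are in general not comparable with ours. Our classes are similar in spirit to the envelope classes of universal coding [5].

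Our tools have several sources:

- The leave-one-out criterion is the one studied by Fogel and Feder [10].
- The estimator combines Shtarkov's normalized likelihood [17] with progressive averaging [18]. Fractional powers of the likelihood are used for localization in [19].
- Lemma 7 is Auerbach's maximal-determinant argument, known in learning as a barycentric spanner [2].
- Lemma 8 truncates the likelihood ratio as in the low-degree method [14].
- Lemma 9 bounds a supremum by the dimension of a polynomial space, following Barvinok [3]. For the multinomial, a moment bound of this type is due to Agrawal [1].
- Giving frequency tiers their own parameters recalls the adaptive softmax [11].

Our contribution is the effective dimension, the penalty that adapts to it, and the matching lower bound. All lemmas are proved below.

## 3 Problem Statement

We observe $n$ independent pairs in $[k]^2$ with law $(\pi_iP_{ij})$, where $P$ is row-stochastic. The word marginal is $\pi P$. The risk of a stochastic matrix $Q$ is
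$$R(Q)=\sum_{ij}\pi_iP_{ij}\log\frac{P_{ij}}{Q_{ij}}.$$
Logarithms are natural, $\log_+=\max(\log,0)$, and $a\wedge b=\min(a,b)$.

For $m\in[k]$, let $\mathcal R_m$ be the set of stochastic matrices of ordinary rank at most $m$. It contains the class $\mathcal P_m$ of [8], which consists of products of a $k\times m$ and an $m\times k$ stochastic matrix. An $a\times b$ submatrix of a member of $\mathcal R_m$ can be specified by its entries or by two real factors, hence by
$$d_m(a,b)=\min\{ab,\ m(a+b)\}$$
parameters.

For a distribution $p$ on $[k]$, let $\bar p(a)$ be the mass outside its $a$ most probable symbols, so that $\bar p(0)=1$. For $t\in[n]$ put
$$\operatorname{cov}_p(t)=\min\{a:\ n\bar p(a)<t\},\qquad D_p=\sum_i\min(1,np_i).$$
Thus $\operatorname{cov}_p(t)$ symbols cover all but fewer than $t$ of the samples in expectation. The quantity $D_p\in[1,n\wedge k]$ is, up to a constant factor, the expected number of distinct symbols. From the definitions,
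$$\operatorname{cov}_p(t)>a\iff t\le n\bar p(a),\qquad\qquad D_p=\min_{0\le a\le k}\{a+n\bar p(a)\}.\tag{1}$$

Let $\phi_d(x)=\int_0^x\log_+(d/z)\,dz$. This function is concave and non-decreasing. It equals $x\log(ed/x)$ for $x\le d$, and $d$ afterwards. We will use
$$\sum_{t=1}^n\log_+\frac dt\le\phi_d(n)\le d,\qquad \binom kD\le e^{\phi_k(D)}.\tag{2}$$

**Definition 1** (Effective dimension). *For distributions $\pi,q$ and $t\in[n]$, set*
$$a_t=\operatorname{cov}_\pi(t)\wedge\lfloor D_\pi\rfloor,\qquad b_t=\operatorname{cov}_q(t),\qquad \delta_t=d_m(a_t,b_t).$$
*The effective dimension is*
$$\Lambda_m(\pi,q,n)=D_q\log\frac{ek}{D_q}+\sum_{t=1}^n\log_+\frac{e\,\delta_t}{t}.$$

The first term pays for finding the words in use. In the sum, $\delta_t$ counts the parameters needed to describe all but about $t$ samples.

The class associated with the profile $(\pi,q)$ is
$$\mathcal P_m(\pi,q)=\big\{(\pi',P'):\ P'\in\mathcal P_m,\ \ \overline{\pi'}\le\bar\pi,\ \ \overline{\pi'P'}\le\bar q\big\}.$$
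Its members are the models whose marginals majorize $\pi$ and $q$. We write $r^\star_m(\pi,q)$ for the minimax expected risk over this class. Uniform $\pi$ and $q$ impose no constraint and give the minimax risk $r^\star(\mathcal P_m)$ of [8].

## 4 Main Results

Section 5 defines a map $\hat Q$ from count matrices to positive stochastic matrices. Our first result makes no assumption on how the data arose. Let $C^{-ij}$ denote the count matrix $C$ with one occurrence of $(i,j)$ removed.

**Theorem 2** (Algorithm). *Let $C$ be any count matrix with total $N\ge1$ and empirical marginals $\hat\pi,\hat q$. For all $m\in[k]$ and $Q\in\mathcal R_m$,*
$$\sum_{ij:\,C_{ij}>0}C_{ij}\log\frac{Q_{ij}}{\hat Q_{ij}(C^{-ij})}\le\min\big\{1440\,\Lambda_m(\hat\pi,\hat q,N),\ 384\,km\big\}.$$

**Theorem 3** (Sample Complexity). *Let $Q_n$ be $\hat Q$ applied to $n\ge1$ independent pairs. For every $\pi$, every stochastic $P$, and every $m\in[k]$,*
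$$\mathbb E[R(Q_n)]\le\min_{Q\in\mathcal R_m}R(Q)+\frac1n\min\big\{1440\,\Lambda_m(\pi,\pi P,n),\ 384\,km\big\}.$$

**Theorem 4** (Lower Bound). *Let $n\ge2$, $k\ge3$ and $2\le m\le k$. For every $\pi$ and every $q$ with $\max_jq_j\le\frac12$,*
$$r^\star_m(\pi,q)\ge10^{-4}\,\frac{\Lambda_m(\pi,q,n)}{n}.$$

By (1), $\Lambda_m$ cannot increase when the tails $\bar\pi$ and $\bar q$ decrease. So under the hypotheses of Theorem 4,
$$10^{-4}\,\frac{\Lambda_m(\pi,q,n)}n\ \le\ r_m^\star(\pi,q)\ \le\ \sup_{\mathcal P_m(\pi,q)}\mathbb E[R(Q_n)]\ \le\ 1440\,\frac{\Lambda_m(\pi,q,n)}n.\tag{3}$$
The same estimator is therefore order optimal on all these classes. The chain (3) also holds with ordinary rank in place of non-negative rank.

**Corollary 5** (Two profiles). *Assume the hypotheses of Theorem 4.*

*(a) In the worst case, $r^\star(\mathcal P_m)\asymp\log(1+km/n)$.*

*(b) Suppose that $\pi=q$ and $c_1j^{-s}\le q_j\le c_2j^{-s}$ for all $j$, with $s>1$, $c_1>0$ and $k\ge n^{1/s}$. Then, with constants depending only on $s,c_1,c_2$,*
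$$r^\star_m(\pi,q)\asymp\min\Big\{\Big(\frac mn\Big)^{\frac{s-1}{s}},\ n^{-\frac{s-1}{s+1}}\Big\}+n^{-\frac{s-1}s}\log\frac{ek}{n^{1/s}}.$$

## 5 Algorithm

For a list of pairs $(\mathbf x,\mathbf y)=((x_s,y_s))_{s\le M}$, write $Q(\mathbf y|\mathbf x)=\prod_sQ_{x_sy_s}$. Our penalty covers the list by nested submatrices whose parameter counts grow at most geometrically. Each pair is charged according to how far out it lies.

**Definition 6** (Levels). *Let $I$ and $J$ be the sets of contexts and words in a nonempty list. Maps $u:I\to\mathbb Z_{\ge0}$ and $v:J\to\mathbb Z_{\ge0}$, together with an integer $T\ge1$, are $m$-admissible if*
$$d_m(|I_\ell|,|J_\ell|)\le e^\ell\,T\quad\text{for all integers }\ell\ge0,$$
*where $I_\ell=\{i\in I:u_i\le\ell\}$ and $J_\ell=\{j\in J:v_j\le\ell\}$. Their cost is $S=\sum_s(u_{x_s}+v_{y_s})$. The penalty is*
$$\Gamma_m(\mathbf x,\mathbf y)=|I|+\phi_k(|J|)+\min_{(u,v,T)\ m\text{-admissible}}(T+S).$$

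Restricting $u$ and $v$ shows that $\Gamma_m$ cannot increase on passing to a nonempty sublist. We have $\phi_k(|J|)\ge\log(ek)$, and all levels zero with $T=2km$ is admissible. Hence
$$\log k\le\Gamma_m\le4km.\tag{4}$$
The score of a list is its best penalized likelihood,
$$W(\mathbf x,\mathbf y)=\max_{m\in[k]}\ e^{-16\,\Gamma_m(\mathbf x,\mathbf y)}\max_{Q\in\mathcal R_m}Q(\mathbf y|\mathbf x)>0.$$
The algorithm repeatedly takes a geometric mean of this score and its previous estimate.

**Algorithm:** LEVEL-SMOOTHED LOW-RANK, denoted $\mathsf A_n$

- Input: pairs $z_1,\dots,z_n$. If $n=0$, return the uniform matrix.
- Set $n'=\lfloor2n/3\rfloor$, $M=n-n'+1$ and $G=\mathsf A_{n'}(z_1,\dots,z_{n'})$.
- For each $\mathbf x\in[k]^M$, define a distribution on $\mathbf y\in[k]^M$ by
$$\mu(\mathbf y|\mathbf x)\propto\sqrt{G(\mathbf y|\mathbf x)\,W(\mathbf x,\mathbf y)}.$$
- For $t\in[M]$ and each $(i,j)$, insert $(i,j)$ at position $t$ of the list $z_{n'+1},\dots,z_n$. Call the result $(\mathbf x,\mathbf y)$, and set $Q^{(t)}_{ij}=\mu(y_t\,|\,y_1,\dots,y_{t-1};\mathbf x)$.
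- Output: $\frac1M\sum_tQ^{(t)}$.

Each $Q^{(t)}$ is positive. It is stochastic because neither $\mathbf x$ nor $y_1,\dots,y_{t-1}$ depends on $j$. We define $\hat Q(C)$ as the average output over all orderings of the pairs counted by $C$. This matrix need not have low rank.

## 6 Analysis

The upper bounds take three steps. We show that the normalizer of $\mu$ is at most one, deduce a leave-one-out bound in terms of $\Gamma_m$, and compare $\Gamma_m$ with $\Lambda_m$. The lower bound comes last.

In Lemmas 7–10, fix $\mathbf x\in[k]^M$ and a positive stochastic matrix $G$. Let $\mathbb E_G$ denote expectation over $\mathbf y\sim G(\cdot|\mathbf x)$.

**Lemma 7** (Spanning set). *Let $\mathcal F$ be a family of real functions on $\Omega\subseteq[k]^M$ whose span has dimension at most $h$. If $\mathbb E_G[1_\Omega|F|^{1/2}]\le\beta$ for all $F\in\mathcal F$, then $\mathbb E_G[1_\Omega\sup_F|F|^{1/2}]\le h\beta$.*

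*Proof.* Since $\Omega$ is finite, it suffices to treat finite families. Among the bases of the span drawn from $\mathcal F$, choose one, $(F_i)$, of maximal absolute determinant in some fixed coordinates. By Cramer's rule, each $F\in\mathcal F$ equals $\sum_ic_iF_i$ with $|c_i|\le1$. Hence $|F|^{1/2}\le\sum_i|F_i|^{1/2}$. ∎

For a stochastic $Q$, put $f_s=Q_{x_sy_s}/G_{x_sy_s}-1$. Let $\sigma_r$ be the $r$-th elementary symmetric polynomial of $f_1,\dots,f_M$, with $\sigma_0=1$ and $\sigma_r=0$ for $r>M$. Write $\sigma_{\le r}=\sigma_0+\dots+\sigma_r$. The likelihood ratio is $L_Q=\prod_s(1+f_s)=\sum_r\sigma_r$.

**Lemma 8** (Truncation). *For each $Q$ there is an integer $r_Q\ge0$ such that*
$$\mathbb E_G|\sigma_{\le r_Q}|^{1/2}\le(1+\sqrt2)\,e^{-r_Q/40},\qquad \mathbb E_G|\sigma_r|^{1/2}\le e^{-r/40}\quad\text{for }r>r_Q.$$

*Proof.* Let $\xi_s=\sqrt{1+f_s}-1$ and $\eta_s=-\mathbb E_G\xi_s$. Since $f_s=2\xi_s+\xi_s^2$ has mean zero, $\mathbb E_G\xi_s^2=2\eta_s$. Put $\eta=\sum_s\eta_s$ and $r_Q=\lfloor40\eta\rfloor$. By independence,
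$$\mathbb E_G\sqrt{L_Q}=\prod_s(1-\eta_s)\le e^{-\eta}\le e^{-r_Q/40}.$$

For complex $\zeta$ we have the identity $1+\zeta f_s=(1+\zeta\xi_s)^2+\zeta(1-\zeta)\xi_s^2$. On the circle $|\zeta|=2$ it gives
$$\mathbb E_G|1+\zeta f_s|\le(1+4\eta_s+8\eta_s)+12\eta_s\le e^{24\eta_s}.$$
Cauchy's formula for the coefficients of $\prod_s(1+\zeta f_s)=\sum_r\zeta^r\sigma_r$ now yields $\mathbb E_G|\sigma_r|\le2^{-r}e^{24\eta}$.

For $r>r_Q$ we have $\eta<r/40$, and $\log2-\frac{24}{40}>\frac1{20}$. Therefore
$$\mathbb E_G|\sigma_r|\le2^{-r}e^{24\eta}\le e^{-r/20},\qquad \mathbb E_G|L_Q-\sigma_{\le r_Q}|\le 2\cdot2^{-(r_Q+1)}e^{24\eta}\le2e^{-r_Q/20}.$$
Jensen's inequality and subadditivity of the square root finish the proof. ∎

**Lemma 9** (Monomial count). *Let $\mathcal Q$ be a family of stochastic matrices and let $\Omega\subseteq[k]^M$. Suppose there are polynomials $p_{ij}$ of degree at most two, in finitely many variables, and real points $\theta(Q)$, such that*
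$$Q_{x_sy_s}=p_{x_sy_s}(\theta(Q))\qquad(Q\in\mathcal Q,\ \mathbf y\in\Omega,\ s\in[M]).$$
*Let $\mathcal M$ be a set of monomials containing those of every product $\prod_{s\in B}p_{x_sy_s}$ with $B\subseteq[M]$ and $\mathbf y\in\Omega$. Then*
$$\sum_{\mathbf y\in\Omega}\ \sup_{Q\in\mathcal Q}\sqrt{G(\mathbf y|\mathbf x)\,Q(\mathbf y|\mathbf x)}\le140\sum_{\nu\in\mathcal M}e^{-\deg(\nu)/80}.$$

*Proof.* The left side is $\mathbb E_G[1_\Omega\sup_Q\sqrt{L_Q}]$, and
$$\sqrt{L_Q}\le|\sigma_{\le r_Q}|^{1/2}+\sum_{r>r_Q}|\sigma_r|^{1/2}.$$
Let $h_r$ count the monomials in $\mathcal M$ of degree at most $2r$. On $\Omega$, the function $\sigma_r$ has the form $\sum_\nu\nu(\theta(Q))\,c_{r,\nu}(\mathbf y)$. The sum runs over these monomials, and $c_{r,\nu}$ does not depend on $Q$. As $Q$ varies, the functions $\sigma_r$ therefore span a space of dimension at most $h_r$. The same holds for $\sigma_{\le r}$.

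For each $r$, apply Lemmas 7 and 8 to the two families $\{\sigma_{\le r}:r_Q=r\}$ and $\{\sigma_r:r_Q<r\}$. The total is at most
$$(2+\sqrt2)\sum_{r\ge0}h_re^{-r/40}\le\frac{2+\sqrt2}{1-e^{-1/40}}\sum_{\nu\in\mathcal M}e^{-\deg(\nu)/80}.$$
The prefactor is at most $41(2+\sqrt2)<140$. ∎

Levels limit which monomials can occur. An outer submatrix has many parameters, but a list of small cost uses them few times.

**Lemma 10** (Normalization). $\ \sum_{\mathbf y}\sqrt{G(\mathbf y|\mathbf x)\,W(\mathbf x,\mathbf y)}\le1$.

*Proof.* The set $I$ is determined by $\mathbf x$. Fix $m$, a word set $J$, an $m$-admissible triple $(u,v,T)$, and an integer $S$. Let $\Omega$ consist of the $\mathbf y$ with word set $J$ and cost $S$.

For each $\ell$ up to the largest level, introduce a separate block of $d_m(|I_\ell|,|J_\ell|)\le e^\ell T$ variables. This block describes the submatrix of $Q\in\mathcal R_m$ on $I_\ell\times J_\ell$ by polynomials of degree at most two. Express $Q_{ij}$ through block $\max(u_i,v_j)$.

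Give each variable of block $\ell$ height $\ell$. The height of a monomial is the sum of the heights of its variables, with multiplicity. In Lemma 9 we may then take $\mathcal M$ to be the monomials of height at most $2S$.

Let $w=e^{-1/80}$. For $0\le\alpha\le1$, Bernoulli's inequality gives $1-\alpha w\ge(1-w)^\alpha\ge81^{-\alpha}$. So
$$\sum_{\nu\in\mathcal M}w^{\deg\nu}\le e^{4S}\sum_{\text{all }\nu}w^{\deg\nu}e^{-2\,\mathrm{height}(\nu)}\le e^{4S}\prod_{\ell\ge0}(1-we^{-2\ell})^{-e^\ell T}\le e^{4S+7T},$$
where we used $\log(81)/(1-e^{-1})<7$.

For every $\mathbf y$, the optimizers defining $W$ give a tuple $(m,J,u,v,T,S)$ whose set $\Omega$ contains $\mathbf y$. The sum in the lemma is therefore at most
$$140\sum_{(m,J,u,v,T,S)}\exp\big(-T-4S-8|I|-8\phi_k(|J|)\big),$$
taken over tuples with $\Omega\neq\emptyset$. For these, $S\ge\sum_{i\in I}u_i+\sum_{j\in J}v_j$.

Summing over $T\ge1$ gives a factor below one. Summing over $S,u,v$ gives at most $(1-e^{-4})^{-(1+|I|+|J|)}\le e^{1+|I|+|J|}$. For $1\le D\le k$, each of $k$, $\binom kD$ and $e^D$ is at most $e^{\phi_k(D)}$. Summing over $m$ and $J$ thus leaves at most
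$$140\,e^{1-7|I|}\sum_{D\ge1}e^{-5D}<1.\qquad∎$$

Each stage of the algorithm now halves the excess loss inherited from the previous stage.

**Lemma 11** (Leave-one-out). *Let a list of $N\ge1$ pairs have counts $C$ and penalty $\Gamma_m$. For all $Q\in\mathcal R_m$,*
$$\sum_{ij:\,C_{ij}>0}C_{ij}\log\frac{Q_{ij}}{\hat Q_{ij}(C^{-ij})}\le96\,\Gamma_m.$$

*Proof.* We may assume that $Q$ is positive on the list. Let $Z_1,\dots,Z_N$ be a uniformly random ordering of the list. For $0\le n<N$ set
$$\rho_n=\mathbb E\log\frac{Q_{Z_{n+1}}}{\mathsf A_n(Z_1,\dots,Z_n)_{Z_{n+1}}}.$$
We claim that $\rho_n\le96\,\Gamma_m/(n+2)$. For $n=0$ this follows from $\rho_0\le\log k$ and (4).

Let $n\ge1$, and write $(\mathbf X,\mathbf Y)$ for the block $Z_{n'+1},\dots,Z_{n+1}$. Moving $Z_{n+1}$ to position $t$ of this block does not change its joint law with $Z_1,\dots,Z_{n'}$. Convexity of $-\log$ and the chain rule give
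$$\rho_n\le\frac1M\sum_{t=1}^M\mathbb E\log\frac{Q_{X_tY_t}}{\mu(Y_t|Y_1,\dots,Y_{t-1};\mathbf X)}=\frac1M\,\mathbb E\log\frac{Q(\mathbf Y|\mathbf X)}{\mu(\mathbf Y|\mathbf X)}.$$
By Lemma 10 and monotonicity of the penalty,
$$\mu(\mathbf Y|\mathbf X)\ge e^{-8\Gamma_m}\sqrt{G(\mathbf Y|\mathbf X)\,Q(\mathbf Y|\mathbf X)}.$$
By exchangeability, $\mathbb E\log[Q(\mathbf Y|\mathbf X)/G(\mathbf Y|\mathbf X)]=M\rho_{n'}$. Since $n'+2\ge\frac23(n+2)$ and $M\ge\frac13(n+2)$, induction gives
$$\rho_n\le\frac{\rho_{n'}}2+\frac{8\Gamma_m}M\le\frac{(72+24)\,\Gamma_m}{n+2}.$$
By Jensen's inequality over the orderings, the sum in the lemma is at most $N\rho_{N-1}\le 96\,\Gamma_m$. ∎

For the rest of the paper, write $\Lambda_m(\pi,q,n)=\Phi+\Lambda'$, where $\Phi=\phi_k(D_q)$ and $\Lambda'=\sum_{t=1}^n\log_+(e\delta_t/t)$.

**Lemma 12** (Choice of levels). *Suppose that in a random nonempty list, context $i$ has expected count at most $2n\pi_i$ and word $j$ has expected count at most $2nq_j$. Then $\mathbb E\,\Gamma_m\le15\,\Lambda_m(\pi,q,n)$.*

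*Proof.* Relabel so that $\pi$ and $q$ are non-increasing. The $\delta_t$ are non-increasing positive integers. Let $\tau\ge1$ be the largest $t\in[n]$ with $\delta_t\ge t$. Then $\tau\le\Lambda'$, and $\delta_t\le\tau$ for $t>\tau$. Define the non-increasing sequence
$$\ell_0=\lceil2\log k\rceil,\qquad \ell_t=\lceil\log_+(\delta_t/\tau)\rceil\quad(t\in[n]).$$
We have $\ell_t\le\log(e\delta_t/t)$ for $1\le t\le\tau$, and $\ell_t=0$ for $t>\tau$. Also $\ell_0\le2\log(ek)\le2\Phi$. Hence $\sum_{t=0}^n\ell_t\le2\Phi+\Lambda'$. Assign the levels
$$u_i=\ell_{\lfloor n\bar\pi(i-1)\rfloor},\qquad v_j=\ell_{\lfloor n\bar q(j-1)\rfloor},$$
and take $T=\kappa\tau$ with $\kappa=\big\lceil|I|/\lfloor D_\pi\rfloor\big\rceil$.

*Admissibility.* Given $\ell$, let $t$ be the least index with $\ell_t\le\ell$. If there is none, $I_\ell$ and $J_\ell$ are empty. If $t=0$, then $d_m(|I_\ell|,|J_\ell|)\le k^2\le e^\ell$. Otherwise, (1) shows that $u_i\le\ell$ exactly when $i\le\operatorname{cov}_\pi(t)$, and similarly for $v$. Hence $|I_\ell|\le\operatorname{cov}_\pi(t)\wedge|I|\le\kappa a_t$ and $|J_\ell|\le b_t$. It follows that
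$$d_m(|I_\ell|,|J_\ell|)\le\kappa\delta_t\le e^\ell T.$$

*Cost.* The interval $[n\bar\pi(i),n\bar\pi(i-1)]$ has length $n\pi_i$, and $u_i\le\ell_{\lfloor z\rfloor}$ for $z$ in it. So
$$n\sum_i\pi_iu_i\le\int_0^n\ell_{\lfloor z\rfloor}\,dz\le2\Phi+\Lambda'.$$
The same holds for $v$, and therefore $\mathbb ES\le8\Phi+4\Lambda'$.

*Remaining terms.* We have $\mathbb E|I|\le\sum_i\min(1,2n\pi_i)\le2D_\pi$. Hence $\mathbb E\kappa\le5$ and $\mathbb ET\le5\Lambda'$. Likewise $\mathbb E|J|\le2D_q$, so concavity gives $\mathbb E\phi_k(|J|)\le2\Phi$.

Finally, $D_\pi\le3\tau$. This is clear if $\tau=n$. Otherwise $a_{\tau+1}\le\delta_{\tau+1}\le\tau$, so either $\lfloor D_\pi\rfloor\le\tau$ or $\operatorname{cov}_\pi(\tau+1)\le\tau$. In the latter case (1) gives $D_\pi\le2\tau+1$. Thus $\mathbb E|I|\le6\Lambda'$.

Adding the four contributions gives $\mathbb E\,\Gamma_m\le10\Phi+15\Lambda'$. ∎

*Proof of Theorems 2 and 3.* For Theorem 2, combine Lemma 11 with (4) and with Lemma 12, applied to the fixed list and its empirical marginals.

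For Theorem 3, fix $Q\in\mathcal R_m$ with $R(Q)<\infty$ and apply Lemma 11 to $n+1$ independent pairs. Taking expectations gives
$$(n+1)\big(\mathbb E[R(Q_n)]-R(Q)\big)\le96\,\mathbb E\,\Gamma_m.$$
Since $n+1\le2n$, Lemma 12 applies with $q=\pi P$. Together with (4), it gives the claim. ∎

For the lower bound we hide small masses in cells that the sample is likely to miss. Let $\epsilon=1/(4n)$ and $1\le A\le n\wedge k$. Take at most $n$ disjoint groups of cells $E_t\subseteq[A]\times\{2,\dots,k\}$, of sizes $z_t\ge2$. Build a random joint distribution as follows:

- Put mass $3\epsilon$ on each cell $(i,1)$ with $i\le A$.
- In each group, independently, put mass $\epsilon$ on one uniformly chosen cell.
- Add the remaining mass, which is non-negative, to the cell $(1,1)$.

Write this distribution as $(\pi'_iP'_{ij})$, where the rows of $P'$ beyond $A$ copy its first row.

**Lemma 13** (Hidden cells). *Under this prior, every estimator has average risk at least $\frac3{32n}\sum_t\log z_t$.*

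*Proof.* Let $\psi(x,y)=x\log(x/y)-x+y\ge0$. Then $R(Q)=\sum_{ij}\psi(\pi'_iP'_{ij},\pi'_iQ_{ij})$, so we may bound the contribution of each group separately.

Fix a group $E$ of size $z$. Condition on the choices in the other groups, and on a sample that avoids $E$. The sample avoids $E$ with probability $(1-\epsilon)^n\ge3/4$. The masses outside $E$ do not depend on the cell chosen in $E$. That cell is therefore still uniform, while the estimate $Q$ is now fixed.

Let $\lambda_i\ge3\epsilon$ be the mass of row $i\le A$ outside $E$. Then $\lambda_i\le\pi'_i\le\frac43\lambda_i$. For $c=(i,j)\in E$ put $y_c=\lambda_iQ_{ij}$, and let $Y=\sum_{c\in E}y_c$. If $c$ is chosen, the contribution of $E$ is at least
$$\epsilon\log\frac{3\epsilon}{4y_c}-\epsilon+Y.$$
The average over $c$ is infinite if some $y_c$ vanishes. Otherwise, by Jensen's inequality, it is at least
$$\epsilon\log\frac{3z}4+\psi(\epsilon,Y)\ge\frac\epsilon2\log z,$$
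because $4/3\le\sqrt z$. Multiply by $3/4$ and sum over the groups. ∎

**Lemma 14** (Packing). *Let $K_1\supseteq\dots\supseteq K_g$ be finite sets. There are $0\le h\le g$ and disjoint sets $E_t\subseteq K_t$, $t\le h$, of sizes $z_t\ge2$, such that*
$$\sum_{t=1}^g\log_+\frac{4e|K_t|}t\le33\sum_{t=1}^h\log z_t+22.$$

*Proof.* Let $h$ be the largest index with $|K_h|\ge2h$, or $0$ if there is none. For $t\le h$ let $z_t=\lfloor|K_t|/h\rfloor\ge2$. Choose $E_h,\dots,E_1$ in that order. This is possible because $z_t+\dots+z_h\le|K_t|$.

We have $|K_t|\le2(h+1)z_t$ for $t\le h$, and $|K_t|\le2(h+1)$ for $t>h$. By (2), the left side of the claim is at most $\sum_t\log z_t+8e(h+1)$. Now use $h\log2\le\sum_t\log z_t$. ∎

*Proof of Theorem 4.* We give three priors of the above form, each supported on $\mathcal P_m(\pi,q)$. Let $\Sigma$ be the largest of their three values of $\sum_t\log z_t$.

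*Few contexts, or few words.* For $t\le n/2$, consider the two nested families
$$K_t=[a_t\wedge m]\times\{2,\dots,b_t\},\qquad K'_t=[a_t]\times\{2,\dots,b_t\wedge m\}.$$
Obtain groups from each by Lemma 14. Use $A=a_1\wedge m$ for the first family and $A=a_1$ for the second. In the first case $P'$ has at most $m$ distinct rows. In the second it has at most $m$ nonzero columns. Either way $P'\in\mathcal P_m$.

We check the marginals. Fix $a\ge1$. By (1), at most $n\bar\pi(a)$ indices $t$ have $a_t>a$. Also $A-a\le D_\pi-a\le n\bar\pi(a)$. The mass outside the first $a$ rows is therefore at most $(\epsilon+3\epsilon)\,n\bar\pi(a)=\bar\pi(a)$. Similarly, the mass outside the first $b\ge1$ columns is at most $\epsilon n\bar q(b)\le\bar q(b)$. So both priors are supported on the class.

Since $\bar q(1)\ge\frac12$, we have $b_t\ge2$ for $t\le n/2$. Together with $m\ge2$, this gives
$$\delta_t\le(a_t\wedge m)\,b_t+a_t\,(b_t\wedge m)\le4\max(|K_t|,|K'_t|).$$
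The terms of $\Lambda'$ are non-increasing and $n\le3\lfloor n/2\rfloor$. Lemma 14 therefore yields
$$\Lambda'\le3\sum_{t\le n/2}\log_+\frac{e\delta_t}t\le198\,\Sigma+132.$$

*One context.* Since $n\ge2$ and $q_j\le\frac12$, we have $\min(1,nq_j)\ge2q_j$, so $D_q\ge2$. Take $A=1$ and $g$ groups of size $z$, where
$$g=\Big\lfloor\frac{D_q\wedge(k-1)}2\Big\rfloor\ge\frac{D_q}4,\qquad z=\Big\lfloor\frac{k-1}g\Big\rfloor\ge2.$$
Here $P'$ has rank one and $\pi'$ is a point mass. As $g+1\le D_q$, the mass outside the $b\ge1$ most probable words is at most $\epsilon\max(g+1-b,0)\le\bar q(b)$, by (1). So this prior is also supported on the class. Since $k/g\le z+1$,
$$\Phi\le4\phi_k(g)\le4g\,(1+\log(z+1))\le13\,g\log z\le13\,\Sigma.$$

*Combining the priors.* We have $\Phi\ge\phi_3(2)>2.8$, so $132\le50\,\Phi$. Hence $\Lambda_m\le51\,\Phi+198\,\Sigma\le861\,\Sigma$. Lemma 13 gives
$$r_m^\star(\pi,q)\ge\frac{3\Sigma}{32n}\ge10^{-4}\,\frac{\Lambda_m}{n}.\qquad∎$$

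## 7 Examples

We prove Corollary 5 by evaluating $\Lambda_m$ and applying (3).

**Uniform marginals.** Note that $\phi_d(n)\asymp n\log(1+d/n)$. From $\delta_t\le2km$, $D_q\le n$ and (2),
$$\Lambda_m\le\phi_k(n)+\phi_{2ekm}(n)\lesssim n\log(1+km/n).$$
Conversely, for $t\le n/2$ we have $a_t\ge(k\wedge n)/2$ and $b_t\ge k/2$. Hence $\delta_t\ge d:=\lceil k(m\wedge n)/4\rceil$, and the first $d\wedge\lfloor n/2\rfloor$ terms of $\Lambda'$ give
$$\Lambda'\ge\phi_d(\lfloor n/2\rfloor)\gtrsim n\log\Big(1+\frac{k(m\wedge n)}n\Big).$$
Because $m\le k$, the last logarithm is at least $\frac12\log(1+km/n)$. This proves (a).

**Zipf marginals.** Here $D_\pi=D_q\asymp n^{1/s}$, so $\Phi\asymp n^{1/s}\log(ek/n^{1/s})$. Put
$$t_1=n^{2/(s+1)},\qquad t_2=m^{1-1/s}n^{1/s},\qquad t_*=t_1\wedge t_2.$$
It remains to show that $\Lambda'\asymp t_*$.

From $\bar q(b)\lesssim b^{1-s}$ we get $a_t\le b_t\lesssim(n/t)^{1/(s-1)}$. Therefore
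$$\frac{\delta_t}t\lesssim\min\Big\{\Big(\frac{t_1}t\Big)^{\frac{s+1}{s-1}},\ \Big(\frac{t_2}t\Big)^{\frac s{s-1}}\Big\},$$
and (2) gives $\Lambda'\lesssim t_*$.

For the converse, let $b_*=(n/t_*)^{1/(s-1)}$. Since $n^{1/s}\le t_*\le n$, we have $1\le b_*\le n^{1/s}\le k$. Also $\bar q(b)\gtrsim b^{1-s}$ for $1\le b\le k/2$. By (1), there is a constant $c>0$ such that $a_t,b_t\gtrsim b_*$ for all $t\le ct_*$. For these $t$,
$$\delta_t\gtrsim\min(b_*^2,\ mb_*)=t_*.$$
After decreasing $c$, all terms of $\Lambda'$ with $t\le ct_*$ are at least one. The first term is always at least one, so $\Lambda'\gtrsim t_*$. This proves (b). ∎

For instance, take $s=2$ and $k=m=n$. The worst-case risk is then of order $\log n$, while the risk under the Zipf profile is of order $n^{-1/3}$. Lowering the rank to $m=n^{1/5}$ improves the latter to $n^{-2/5}$. The estimator is told none of this.

## 8 Conclusion

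The cost of learning a low-rank conditional probability matrix is governed by the parameter counts of the nested submatrices that cover most of the data. One estimator pays this cost, up to a constant, for all ranks and profiles at once.

Several questions remain. Our estimator takes exponential time, and we do not show that the penalized minimizer of [8], or its absolute-discounting variant, has the same guarantees. The risk bounds are in expectation, and their constants are far apart. Optimality is over the classes $\mathcal P_m(\pi,q)$, so an individual matrix may be easier than its marginals suggest. Theorem 2 covers the overlapping bigrams of any text, but it concerns a held-out bigram. Predicting the continuation of a Markov chain would need a separate argument.
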